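\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Om{\Omega}
\def\eps{\varepsilon}
\def\dd{\,\mathrm{d}}
\def\Id{\mathrm{Id}}
\def\Cc{\mathcal{C}}
\def\Bc{\mathcal{B}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Uc{\mathcal{U}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Op}{Op}

\title[No cycle skipping across caustics]{Unbalanced $L^1$ optimal transport of lifted seismograms: no cycle skipping across caustics}
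\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Todeschi, M\'etivier and Mirebeau have proposed a misfit for full waveform inversion in which seismograms are lifted to a self-dual cone and compared by $L^1$ transport with a quadratic mass penalization. We prove that this misfit does not cycle-skip, for the acoustic wave equation in smooth media with caustics and multiple arrivals. For the tensor lift, its slope around the true model converges at high frequency, with a power rate, to a weighted $L^1$ norm of the delays of all the arrivals. The caustics may be of any type. For Pauli's lift a quarter of the corresponding norm is a lower bound, provided the wave front is stable. When the delays determine the model, the basin of attraction therefore has a radius independent of the wavelength $\eps$. This holds in finite dimensional families and, outside a core of size $O(\eps^\infty)$, in bounded sets of smooth wave speeds. Far from the true model, the gradient of the tensor misfit converges almost everywhere to that of a ray-theoretic functional.
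\end{abstract}

\maketitle

\section{Introduction}

Full Waveform Inversion (FWI) estimates the wave speed of a medium by local minimization of a misfit between simulated and recorded waves. With least squares, the descent tends to stall as soon as the predicted arrival times are wrong by about half a period. This is called cycle skipping, and it makes the set of usable initial models shrink as the frequency grows. Optimal transport was brought into FWI to prevent it. Here we prove that one transport misfit does so, in media where rays focus and arrivals overlap.

\subsection{Optimal transport of lifted signals}

Let $\Om\subset\R^d$ be the receiver-time domain of a seismogram and $V$ a Euclidean space. Todeschi, M\'etivier and Mirebeau \cite{TMM} compare two $V$-valued measures through
\begin{equation}\label{eq:T}
\mathcal T^\lambda_{1,2}(\mu,\mu')=\max_{\phi:\Om\to V}\Big\{\int_\Om\phi\cdot(\mu-\mu')-\frac1{2\lambda}\int_\Om|\phi|^2\,,\ |\nabla\phi|\le1\Big\},
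\end{equation}
where $|\nabla\phi|$ is the Frobenius norm. They do not apply this cost to the recorded particle velocity $v$, but to a lift of it with values in a self-dual cone. Two lifts appear in their paper:
\begin{equation}\label{eq:lifts}
L(v)=(v,|v|)\quad\text{(Pauli's lift)},\qquad L(v)=v\otimes v\quad\text{(the tensor lift)}.
\end{equation}
We have written the first in the coordinates of \cite[Remark 5.1]{TMM}. The lift is meant to restore the sensitivity to large shifts, which the Kantorovich--Rubinstein misfit of \cite{MBMOV} lacks on signals of zero mean. The evidence in \cite{TMM} that this improves the inversion is numerical. On the Marmousi model, \eqref{eq:T} with Pauli's lift is the most robust of the misfits tested there. The tensor lift is set aside, because it doubles the frequency and might favor cycle skipping.

\subsection{Cycle skipping and multiple arrivals}

The usual justification of transport misfits is the convexity of the squared $2$-Wasserstein distance under translations and dilations of a positive signal \cite{EF,EFY,EY}. Mahankali \cite{Mah} turned it into convexity in the model for some explicit media with one or two parameters. In these arguments the model acts on the data by a simple change of variables. For a general medium this is false. Several rays reach the same receiver, each with its own delay, amplitude and phase rotation. They interfere where they cross, and their amplitudes blow up at caustics.

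The same obstacle is met by other remedies to cycle skipping. Symes \cite{Sy20} proved, for a single trace in a homogeneous medium, that all the local minima of an extended source objective lie within about a wavelength of the solution. For adaptive and matched source inversion, the objective approximates a mean square travel time error when there is one arrival per trace, but cross-talk between multiple arrivals destroys this relation \cite{Sy24,SCM}. Note also that approximating the values of a misfit does not locate its stationary points. At wavelength $\eps$, an error of the form $\eps\sin(s/\eps)$ is negligible in value and not in slope. We are not aware of an earlier result that controls the slope of a transport misfit, uniformly in the frequency, in the presence of caustics.

\subsection{Contribution and structure of the paper}

Let $J_\eps(c)$ be the misfit \eqref{eq:T} between the lifted seismograms of a model $c$ and of the true model $c^*$. Both are exact solutions of the wave equation, for a band-limited source of wavelength $\eps$ with no low frequencies. Our main result, Theorem \ref{thm:slope}, states for the tensor lift that
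\begin{equation}\label{eq:intro}
\frac{\mathrm d}{\mathrm ds}J_\eps(c^*+sf)=N(f)+O\big((s+\eps)^\alpha\big),\qquad \eps^{5/4}\le s\le\delta_0 ,
\end{equation}
with $\alpha,\delta_0>0$ independent of $\eps$. Here $N(f)$ is a weighted $L^1$ norm of the linearized delays of all the recorded rays. The misfit thus performs multi-arrival travel time tomography, with no picking and no cross-talk. We assume that the recorded rays cross the receiver array transversally from one side. The only condition on the caustics is a bound on their measure, which holds in every smooth medium for almost every depth of the array. For Pauli's lift we prove the lower bound $N(f)/4$, when the caustics are of the stable kind.

Theorem \ref{thm:basin} deduces a basin of attraction whose radius does not depend on $\eps$. It applies for example to smooth perturbations of a three-dimensional Herglotz medium with triplications, with no restriction to finitely many parameters. Theorem \ref{thm:global} concerns models far from $c^*$. For the tensor lift, it shows that $\nabla J_\eps$ converges almost everywhere to the gradient of a functional that involves only rays.

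Three mechanisms are combined in the proof. First, the lifted seismogram obeys a continuity equation in the model parameter, with flux and source bounded uniformly in $\eps$ even at caustics. For the tensor lift this is a commutator estimate, in the spirit of Egorov's theorem and of the work of Stolk and Symes on smooth quadratic objectives \cite{SS}. Second, the quadratic penalization makes the optimal potential uniformly small, so that changes of amplitude and tangential motions cost nothing at first order. What remains is the normal motion of the front; compare \cite{BCJ} for the role of normal components in the Kantorovich norm. Third, the resulting estimate on $J_\eps$ can be differentiated. This uses an inequality for cones when the delays are comparable to the wavelength, and a semiconcavity property of \eqref{eq:T} when they are larger.

Section \ref{sec:not} fixes the notation. Section \ref{sec:cost} contains the properties of the cost, and Section \ref{sec:waves} the analysis of lifted seismograms. The three theorems are stated and proved in Section \ref{sec:fwi}.

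\section{Notations}\label{sec:not}

Let $d\ge2$, let $X\subset\R^{d-1}$ be a closed box and set $\Om=X\times[0,T]$, with points $z=(x,t)$. The scalar product of $V$ is written with a dot, and $\<\psi,\mu\>=\int\psi\cdot\mu$. The derivative of $\psi:\Om\to V$ along a vector field $Y$ is $\partial_Y\psi=(\nabla\psi)Y$. When needed, test functions $\psi$ are extended to $X\times\R$ as constants in $t$, and data are extended by zero. We write $\|\cdot\|_p$ for the $L^p$ norm and
\[
\|\mu\|_*=\sup\{\<\psi,\mu\>\,,\ \|\psi\|_\infty\le1,\ \|\nabla\psi\|_\infty\le1\}.
\]
For $M\in V$ we set $\widehat M=M/|M|$, with $\widehat0=0$. A closed convex cone $\Cc\subset V$ is \emph{acute} if $M\cdot M'\ge0$ for all $M,M'\in\Cc$. Both lifts \eqref{eq:lifts} take values in an acute cone: the Lorentz cone, and the cone of positive semi-definite matrices.

For $K\subset\R^d$ compact, $C^\infty_K$ is the space of smooth functions supported in $K$. A subset of it is bounded if it is bounded in every $C^j$. The parameter $\lambda>0$ is fixed. The letter $C$ denotes positive constants that never depend on $\eps$, and $A\asymp B$ means $A/C\le B\le CA$. The letter $q$ denotes exponents that depend only on $d$. Both $C$ and $q$ may change from line to line.

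\section{Properties of the transport cost}\label{sec:cost}

The cost \eqref{eq:T} is a function $G$ of $\Delta=\mu-\mu'$. By \cite[Theorem 3.8]{TMM}, for $\Delta\in L^2(\Om;V)$,
\begin{equation}\label{eq:G}
G(\Delta)=\max_{|\nabla\phi|\le1}\Big\{\<\phi,\Delta\>-\frac{\|\phi\|_2^2}{2\lambda}\Big\}
=\min_{\Delta=e-\dv\sigma}\Big\{\int_\Om|\sigma|+\frac\lambda2\|e\|_2^2\Big\}.
\end{equation}
Here $\sigma$ is a $V^d$-valued measure and the constraint is tested against $C^1(\Om;V)$. Both extrema are attained and the maximizer $\phi_\Delta$ is unique.

\begin{lemma}\label{lem:pot}
The functional $G$ is $C^1$ on $L^2(\Om;V)$, with gradient $\phi_\Delta$, and
\[
\|\phi_\Delta-\phi_{\Delta'}\|_\infty\le C\big(h^{1/(d+2)}+h\big),\qquad h=\|\Delta-\Delta'\|_* .
\]
Extended to measures by the first formula in \eqref{eq:G}, $G$ is Lipschitz for $\|\cdot\|_*$ on bounded sets.
\end{lemma}

\begin{proof}
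Completing the square shows that $\phi_\Delta$ is the $L^2$ projection of $\lambda\Delta$ on the closed convex set $\{|\nabla\phi|\le1\}$. This gives the differentiability, and also $\|\psi\|_2^2\le\lambda\<\psi,\Delta-\Delta'\>$ for $\psi=\phi_\Delta-\phi_{\Delta'}$. As $\psi$ is $2$-Lipschitz on a box,
\[
C^{-1}\min\big(\|\psi\|_\infty^{d+2},\|\psi\|_\infty^2\big)\le\|\psi\|_2^2\le\lambda h\max(2,\|\psi\|_\infty),
\]
which is the estimate. When $\Delta$ is a measure, a competitor of non-negative value satisfies $\|\phi\|_2^2\le2\lambda\<\phi,\Delta\>$. The same argument bounds it in terms of $\|\Delta\|_*$, and the last claim follows.
\end{proof}

The next lemma says that $G$, which is convex, is semiconcave under deformations of the domain. It uses the smoothness of the Frobenius norm. Inner variations are exploited in a similar way for total variation problems in \cite{CL}.

\begin{lemma}\label{lem:semi}
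Let $\Delta\in L^2(\Om;V)$ and let $Y$ be a smooth vector field supported in the interior of $\Om$. If $|h|\,\|\nabla Y\|_\infty\le\frac12$, then
\[
G\big((\Id+hY)_\#\Delta\big)\le G(\Delta)+h\<\partial_Y\phi_\Delta,\Delta\>+Ch^2\|\nabla Y\|_\infty^2\,G(\Delta).
\]
\end{lemma}

\begin{proof}
Let $(\sigma,e)$ be optimal in \eqref{eq:G}, with polar decomposition $\sigma=\hat\sigma|\sigma|$. The map $\Psi=\Id+hY$ is a diffeomorphism of $\Om$, and the pair $(\Psi_\#(\sigma\nabla\Psi^\top),\Psi_\#e)$ is admissible for $\Psi_\#\Delta$. Using also $\phi_\Delta$ as a competitor, we get
\[
G(\Delta)+\<\phi_\Delta\circ\Psi-\phi_\Delta,\Delta\>\le G(\Psi_\#\Delta)\le E(h):=\int|\hat\sigma\nabla\Psi^\top|\dd|\sigma|+\frac\lambda2\int\frac{|e|^2}{\det\nabla\Psi}.
\]
The function $E$ is $C^2$, with $E(0)=G(\Delta)$ and $|E''|\le C\|\nabla Y\|_\infty^2E(0)$. The left-hand side touches $E$ from below at $h=0$. By Rademacher's theorem and dominated convergence, its derivative there is $\<\partial_Y\phi_\Delta,\Delta\>$. This number is therefore $E'(0)$.
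\end{proof}

The last lemma is where the cone enters.

\begin{lemma}\label{lem:cone}
Let $\Cc$ be acute, $M\in L^1(\R;\Cc)$ continuous, $h>0$ and $F(\xi)=\int_{\xi-h}^\xi M$. Then
\[
\int_\R\widehat F(\xi)\cdot M(\xi-h)\dd\xi\ \ge\ \frac14\Big|\int_\R M\Big| .
\]
If $M$ takes values in a half-line, the left-hand side equals $|\int M|$.
\end{lemma}

\begin{proof}
Let $I_j=[jh,(j+1)h]$ and $m_j=\int_{I_j}M$. For $\xi\in I_j$, acuteness gives
\[
F(\xi+h)\cdot M(\xi)\ge\Big(\int_\xi^{(j+1)h}M\Big)\cdot M(\xi)\ge0,\qquad |F(\xi+h)|\le|m_j+m_{j+1}| .
\]
The middle expression in the first chain has integral $|m_j|^2/2$ over $I_j$. By the Cauchy--Schwarz inequality, the integral in the statement is thus at least
\[
\sum_{m_j\ne0}\frac{|m_j|^2}{2(|m_j|+|m_{j+1}|)}\ge\frac14\sum_j|m_j|\ge\frac14\Big|\int M\Big| .
\]
On a half-line, $\widehat F(\xi+h)=\widehat M(\xi)$ wherever $M(\xi)\ne0$.
\end{proof}

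\section{Lifted seismograms at high frequency}\label{sec:waves}

\subsection{The acoustic wave equation and the misfit}

A \emph{model} is a smooth positive function $c$ on $\R^d$, constant outside a compact set. The receivers fill $X$, identified with $X\times\{0\}\subset\R^d$. The sources $y$ lie in a compact set disjoint from $X$ and are distributed according to a finite measure $\pi$, which may be a finite sum of Dirac masses. Fix a real wavelet $w\ne0$ whose Fourier transform $\tilde w(\omega)=\int e^{i\omega t}w\dd t$ belongs to $C_c^\infty(\R\setminus\{0\})$. Fix also $\chi_0\in C_c^\infty(\R)$ equal to $1$ near $0$. The particle velocity $v$ and the pressure $P$ vanish for $t\ll0$ and solve
\[
\partial_tv=\nabla P,\qquad\partial_tP-c^2\dv v=\eps^{(d-2)/2}\chi_0(t)\,w(t/\eps)\,\delta_y .
\]
Let $\chi$ be a smooth real window, and $S$ a compact neighborhood of $\supp\chi$ in the interior of $\Om$. The seismogram, its lift and the misfit are
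\[
u=\chi\,v|_\Om,\qquad\mu^\eps_{c,y}=\eps^{-1}L(\sqrt\eps\,u),\qquad J_\eps(c)=\int G(\mu^\eps_{c,y}-\mu^\eps_{c^*,y})\dd\pi(y).
\]
The powers of $\eps$ only serve to give the lifted data a mass of order one.

\subsection{Rays and caustics}

A ray is a unit speed geodesic $\gamma$ of the metric $c^{-2}\mathrm dx^2$ with $\gamma(0)=y$. If $\gamma(t)=x\in X$, it defines an \emph{arrival} $a=(x,t,p)$, where $p\in\R^{d-1}$ is the horizontal part of $\dot\gamma(t)/c^2$. We write $x(a)=x$ and $\Pi(a)=(x,t)$. Our first hypothesis on a model excludes grazing rays.
\begin{itemize}
\item[(H1)] Every ray which arrives at a point of $S$ satisfies $\dot\gamma_d(t)>0$ there.
\end{itemize}
By compactness, (H1) persists on a neighborhood of $S$, and for nearby models and sources. Under (H1) an arrival determines $\dot\gamma(t)$, hence the whole ray, in a smooth way. The arrivals over this neighborhood therefore form an \emph{embedded} manifold $\Lambda=\Lambda_{c,y}$ of dimension $d-1$, on which $\mathrm dt=p\cdot\mathrm dx$. We give it the induced volume and set $\Lambda^S=\Lambda\cap\Pi^{-1}(S)$. The wave front is $\Pi(\Lambda^S)$. Let $D(a)\ge0$ be the Jacobian of $x:\Lambda\to\R^{d-1}$. Its zeros are the caustic arrivals.
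\begin{itemize}
\item[(H2)] For some $\theta\in(0,1]$ and all $\varrho>0$, $\ \int\vol\{a\in\Lambda^S_{c,y}:D(a)\le\varrho\}\dd\pi(y)\le C\varrho^\theta$.
\end{itemize}
This is no restriction on the medium.

\begin{proposition}\label{prop:depth}
Let $c$ satisfy {\rm(H1)}. For almost every small $l\in\R$, the array $X\times\{l\}$ satisfies {\rm(H1)} and {\rm(H2)} with $\theta=1/d$.
\end{proposition}

\begin{proof}
Let $\mathcal J$ be the Jacobian of the map $(\vartheta,t)\mapsto\gamma_\vartheta(t)$, where $\vartheta$ is the initial direction. On transversal arrivals $|\mathcal J|\asymp D$. Along a ray, the order of a zero of $\mathcal J$ is the multiplicity of the conjugate point, hence at most $d-1$. By compactness $\sum_{j<d}|\partial_t^j\mathcal J|\ge1/C$. The van der Corput sublevel estimate gives $|\{t\le T:|\mathcal J|\le\varrho\}|\le C\varrho^{1/(d-1)}$, uniformly in $(y,\vartheta)$. So $|\mathcal J|^{-1/d}$ is integrable in $(y,\vartheta,t)$. By the coarea formula for the last coordinate of $\gamma_\vartheta(t)$, we have $\iint_{\Lambda^S}D^{-1/d}\dd a\dd\pi<\infty$ for almost every small $l$. Markov's inequality concludes.
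\end{proof}

The third hypothesis is used only for Pauli's lift.
\begin{itemize}
\item[(H3)] For every source and every $z\in S$, the set $\Lambda\cap\Pi^{-1}(z)$ is finite. The functions $1,p_1,\dots,p_{d-1}$ span the space of smooth germs on $\Lambda$ at this set, modulo the ideal generated by the components of $\Pi-z$.
\end{itemize}
This is the infinitesimal stability of the front. For $d=2,3$ it is generic among Legendre maps \cite[Part III]{AGV}. For $d=2$ one checks directly that it holds when the only singularities of the front are ordinary cusps and crossings of two smooth branches.

By Fermat's principle, a perturbation $f$ of the model delays the arrival $a$ at the rate
\[
b_f(a)=-\int_0^t(f/c)(\gamma(t'))\dd t' .
\]
By geometric optics, an arrival with $D(a)\ne0$ and travel time $\tau$ contributes to $u$ the leading term
\begin{equation}\label{eq:GO}
\eps^{-1/2}\re\Big[A(a)\,W\Big(\frac{t-\tau}\eps\Big)\Big],\qquad W(\xi)=\int_0^\infty e^{-i\omega\xi}\omega^{\frac{d-1}2}\tilde w(\omega)\dd\omega .
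\end{equation}
The amplitude $A(a)$ is a complex multiple of the real vector $\dot\gamma(\tau)$, and $|A|^2D\asymp\chi^2$. We define the lifted mass of the arrival and the \emph{delay norm} by
\begin{equation}\label{eq:N}
m(a)=\int_\R L\big(\re[A(a)W(\xi)]\big)\dd\xi,\qquad
N_y(f)=\int_X\sum_{x(a)=x}\frac{|b_f(a)|\,|m(a)|}{\sqrt{1+|p|^2}}\dd x,
\end{equation}
and $N(f)=\int N_y(f)\dd\pi(y)$. The real and imaginary parts of $W$ are linearly independent. Hence $|m|\asymp|A|^2$ for the tensor lift and $|m|\asymp|A|$ for Pauli's lift. In both cases $|m|D\le C$, and by the area formula, respectively,
\begin{equation}\label{eq:Nequiv}
N_y(f)\asymp\int_\Lambda\chi^2|b_f|\dd a\qquad\text{and}\qquad N_y(f)\asymp\int_\Lambda|\chi|\sqrt D\,|b_f|\dd a .
\end{equation}

\subsection{Estimates that hold at caustics}

Until the end of this section, $(y,c,f)$ ranges over a compact subset of a smooth finite dimensional family, on which (H1) holds, as well as (H3) for Pauli's lift. Constants are uniform on this set. An index $s$ refers to the model $c+sf$, with $|s|$ small, and $\mu_s=\mu^\eps_{c+sf,y}$. We write $b_s$ for the delay $b_f$ in this model. A dot on $u$ or $\mu$ denotes $\partial_s$. For Pauli's lift, $\dot\mu_s$ may be either one-sided derivative; both exist in $L^2$.

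We first recall the classical description of $u$. Near each point of $\Lambda$, $\zeta=p-\varsigma x$ is a coordinate for a suitable $\varsigma\in\R$. In this chart
\[
\Lambda_s=\{(x,\Phi_s,\nabla_x\Phi_s):x=\nabla H_s(\zeta)\},\qquad\Phi_s(x,\zeta)=\tfrac\varsigma2|x|^2+x\cdot\zeta-H_s(\zeta),
\]
with $H_s$ smooth, $|\det\nabla^2H_0|\asymp D$, and $\partial_s\Phi_s=b_s$ on $\Lambda_s$. We call \emph{pulse} a function that is, up to $O(\eps^\infty)$ with all derivatives, a finite sum of integrals
\begin{equation}\label{eq:pulse}
\eps^{-d/2}\re\iint e^{i\omega(\Phi_s(x,\zeta)-t)/\eps}g(z,\zeta,\omega,s,\eps)\dd\zeta\dd\omega .
\end{equation}
Here $g$ is $\mathbb C^d$-valued and smooth in all variables and parameters, up to $\eps=0$. It has compact support in the region where $\omega>0$, and where $z$ and the projection of the arrival with coordinate $\zeta$ are interior to $S$. The \emph{symbol} is the restriction of $g$ to $\{\eps=0,\ x=\nabla H_s,\ t=\Phi_s\}$. We use three standard facts \cite{DH,Du}.
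\begin{itemize}
\item[(F1)] The seismogram $u$ is a pulse, with leading term \eqref{eq:GO} away from caustics. Indeed the Green function is a classical elliptic Lagrangian distribution, depending smoothly on parameters. By (H1) so is its trace on the array, and the convolution with the source localizes the frequency.
\item[(F2)] Let $Z=(Z',Z_t)$ be a smooth vector field. Let $\Op(\mathfrak q)$ be the semiclassical Weyl quantization of a real $\mathfrak q\in C_c^\infty$ which is odd in the covariable. The operators $\eps\partial_s$, $\eps\partial_Z$ and $i\Op(\mathfrak q)$ map pulses to pulses. They multiply the symbols by $i\omega b_s$, $i\omega(p\cdot Z'-Z_t)$ and $i\mathfrak q(x,t;\omega p,-\omega)$ respectively. A pulse with zero symbols is $\eps$ times a pulse.
\item[(F3)] For a pulse $U$ and a smooth scalar $\psi$, the integral $\int\psi\,U\otimes U$ is smooth in the parameters and in $\eps\ge0$. Its derivatives of order at most two are bounded by $C\|\psi\|_{C^q}$. At $\eps=0$ it is the integral of $\psi\circ\Pi$ against a smooth density on $\Lambda_s$. This is stationary phase with critical value zero. In particular $\|U\|_2\le C$.
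\end{itemize}

\begin{lemma}\label{lem:est}
For small $\eps,|s|,|s'|$, every smooth $\rho\ge0$ on $X$ and every Lipschitz $\psi:\Om\to V$,
\begin{align}
\int\rho(x)|\mu_s|&\le C\int_{\Lambda^S}\rho(x(a))\dd a+C(\sqrt\eps+|s|)\|\rho\|_{C^q},\label{eq:mass}\\
|\<\psi,\dot\mu_s\>|&\le C\|\nabla\psi\|_\infty\Big(\int_{\supp\psi}|\mu_s|\Big)^{1/2}+C\|\psi\|_\infty,\label{eq:flux}\\
|\<\psi,\dot\mu_s-\dot\mu_{s'}\>|&\le C\frac{|s-s'|}\eps\big(\|\nabla\psi\|_\infty+\|\psi\|_\infty\big)+\frac C{\sqrt\eps}\|\psi\|_2 .\label{eq:second}
\end{align}
In particular $\|\mu_s\|_1\le C$ and $\|\dot\mu_s\|_*\le C$.
\end{lemma}

\begin{proof}
\emph{Tensor lift.} Here $\mu_s=u\otimes u$, and \eqref{eq:mass} follows from (F3). Since $\Lambda_s$ is embedded, there is $\mathfrak q_s$ as in (F2), smooth in $s$, with $\mathfrak q_s(x,t;\omega p,-\omega)=\omega b_s(x,t,p)$ on the support of the symbols. By (F2),
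\[
\dot u=\eps^{-1}i\Op(\mathfrak q_s)u+\tilde u,\qquad\text{with $\tilde u$ a pulse.}
\]
The kernel $k$ of $i\Op(\mathfrak q_s)$ is real and antisymmetric, and $|k|+|\partial_sk|\le C\eps^{-d}(1+|z-z'|/\eps)^{-d-2}$. As $\psi$ takes values in symmetric matrices,
\[
\<\psi,\dot\mu_s\>=2\int u^\top\psi\,\dot u=\iint k(z,z')\,u(z)^\top\frac{\psi(z)-\psi(z')}\eps\,u(z')\dd z\dd z'+2\int u^\top\psi\,\tilde u .
\]
The first integrand on the right vanishes unless $z$ or $z'$ is in $\supp\psi$, so Schur's test gives \eqref{eq:flux}. Differentiating this identity in $s$ gives \eqref{eq:second}, because $\|\partial_su\|_2+\|\partial_s\tilde u\|_2\le C/\eps$.

\emph{Pauli's lift.} Here $\mu_s=\eps^{-1/2}(u,|u|)$. As in \cite{SSS}, split the $\zeta$ integral in \eqref{eq:pulse} by a partition of unity attached to a grid $(\zeta_j)$ of step $\sqrt\eps$, and put $\zeta=\zeta_j+\sqrt\eps\zeta'$. The second order Taylor remainder of $H_s/\eps$ is bounded with all its derivatives in $\zeta'$. Integrating by parts in the variables $(\omega,\omega\zeta')$, we bound \eqref{eq:pulse} by
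\[
C\eps^{-1/2}\sum_j\Big(1+\frac{|t-\Phi_s(x,\zeta_j)|}\eps+\frac{|x-\nabla H_s(\zeta_j)|}{\sqrt\eps}\Big)^{-d-2}.
\]
The integral of this bound against $\eps^{-1/2}\rho$ is at most $C\eps^{(d-1)/2}\sum_j\big(\rho(\nabla H_s(\zeta_j))+\sqrt\eps\|\nabla\rho\|_\infty\big)$. This Riemann sum gives \eqref{eq:mass}. It also gives $\|U\|_1\le C\sqrt\eps$ for every pulse $U$.

By (H3) and Malgrange's preparation theorem \cite[Chapter IV]{GG}, the germs $1,p_1,\dots,p_{d-1}$ generate all germs of functions of the arrival and the parameters, as a module over the germs of functions of $z$ and the parameters. A partition of unity then gives a vector field $Z_s$, smooth in all parameters, with $Z_{s,t}-p\cdot Z_s'=b_s$ on $\Lambda_s^S$. By (F2), $\tilde u=\dot u+\partial_{Z_s}u$ is a pulse. Since $L$ is Lipschitz,
\[
\dot\mu_s=-\dv(\mu_s\otimes Z_s)+e_s,\qquad|e_s|\le C\eps^{-1/2}(|u|+|\tilde u|)\quad\text{a.e.}
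\]
Thus $\|e_s\|_1\le C$, which gives \eqref{eq:flux}. Moreover $\|e_s\|_2\le C/\sqrt\eps$ and $\|\dot\mu_s\|_1\le C/\eps$, which give \eqref{eq:second}.
\end{proof}

\subsection{Decomposition into packets}

We now show that, up to a small mass, the lifted seismogram consists of separated thin packets. When the model varies, each packet moves rigidly along its normal, up to terms that small test functions do not see.

\begin{proposition}\label{prop:packets}
There are $k_0,k_1\ge4$, depending only on $d$, with the following property. Let $0<\varrho\le\kappa$ be small, with
\begin{equation}\label{eq:good}
\vol\{a\in\Lambda^S:D(a)\le\varrho\}\le\kappa^2,
\end{equation}
and set $r=\varrho^{k_0}$. Then there are finitely many cubes $Q_i\subset X$ of side at least $r$, unit vectors $n_i$, speeds $\nu_i\in[0,C]$, profiles $M_i:\R\to\Cc$ and smooth functions $\xi_{i,s}(z)=\pm(t-\tau_{i,s}(x))/\gamma_i$, with constants $\gamma_i\in[1,C]$, such that the packets
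\[
\mu_{i,s}=\mathbf 1_{Q_i}(x)\,\eps^{-1}M_i(\xi_{i,s}/\eps),\qquad m_i=\int_{X\times\R}\mu_{i,s},
\]
satisfy the following for $\eps,|s|\le r^{k_1}$, with constants independent of $\varrho$ and $\kappa$.
\begin{enumerate}[label={\rm(\alph*)}]
\item The surfaces $\Sigma_i=\{x\in Q_i,\ \xi_{i,0}=0\}$ are at distance at least $2r$ from each other and from $\partial\Om$, and $\sum|Q_i|\le1/r$. If $\dist(x,Q_i)\le r$, then $|\nabla\xi_{i,s}-n_i|+|\partial_s\xi_{i,s}+\nu_i|\le\kappa$.
\item $M_i$ is Lipschitz and $|M_i(\xi)|+|M_i'(\xi)|\le C|\int M_i|\,(1+|\xi|)^{-3}$. For the tensor lift, $M_i$ takes values in a half-line.
\item $\sum|m_i|\le C$ and $\sum\nu_i|m_i|=N_y(f)+O(\kappa)$. For every closed set $\Gamma\subset\Om$,
\[
\sum_{\Sigma_i\cap\Gamma\ne\emptyset}\nu_i|m_i|\le C\int_{\{a\in\Lambda^S:\,\dist(\Pi a,\Gamma)\le\varrho\}}|b_f|\dd a+C\kappa .
\]
\item $\|\mu_s-\sum\mu_{i,s}\|_1\le C\kappa$, and for every Lipschitz $\psi$,
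\[
\Big|\<\psi,\dot\mu_s\>-\sum\nu_i\<\partial_{n_i}\psi,\mu_{i,s}\>\Big|\le C\kappa\|\nabla\psi\|_\infty+\frac Cr\|\psi\|_\infty .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\eta=\varrho^{d+2}$. We use the inverse function theorem in the following form. If $a\in\Lambda^S$ and $D(a)\ge\eta$, then every other arrival above $x(a)$ is at distance at least $\eta/C$ from $a$, because $\Lambda$ is embedded. So at most $C\eta^{1-d}$ such arrivals lie above a receiver. Moreover $a$ continues to a \emph{sheet} $t=\tau_s(x)$, $p=\nabla\tau_s(x)$ of $\Lambda_s$, defined for $|x-x(a)|+|s|\le\eta^2/C$. On it $\partial_s\tau_s=b_s$ and $|\nabla^2\tau_s|\le C/\eta$. The derivatives of any fixed order are bounded by a power of $1/\eta$.

\emph{Step 1: exceptional receivers.} Let $E_1$ be the $\eta^2$-neighborhood of $x(\Lambda^S\cap\{D\le\eta\})$. Cover $\Lambda^S\cap\{D\le\eta\}$ by $C\eta^{1-d}$ balls of radius $\eta$ centered in this set. Let $\sigma_j$ be the singular values of the differential of $x$ at one center. The $\eta^2$-neighborhood of the image of that ball has measure at most $C\prod_j(\sigma_j\eta+\eta^2)\le C\eta^d$. Hence $|E_1|\le C\eta$.

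Let $E_2$ be the set of $x\notin E_1$ above which two distinct arrivals of $\Lambda^S$ have times within $\eta^{2d+3}$. Consider a cube of side $\eta^3$ that meets $E_2$. The arrivals of $\Lambda^S$ above it have $D\ge\eta$, and lie on at most $C\eta^{1-d}$ sheets. Suppose that two sheets satisfy $|\tau-\tau'|\le\eta^{2d+3}$ at some point. The two arrivals are $\eta/C$ apart, so $|\nabla\tau-\nabla\tau'|\ge\eta/C$ at this point. The gradients vary by at most $C\eta^2$ on the cube, so a directional derivative of $\tau-\tau'$ exceeds $\eta/C$ on all of it. The set $\{|\tau-\tau'|\le\eta^{2d+3}\}$ thus fills a fraction at most $C\eta^{2d-1}$ of the cube. Summing over pairs of sheets and over a grid of cubes gives $|E_2|\le C\eta$.

\emph{Step 2: good cubes.} Take a grid of side $R=r/\eta$, which is a high power of $\eta$ to be fixed in Step 3. Call a grid cube $Q$ good if it contains a point $x_Q\notin E_1\cup E_2$. Let $Q'$ be $Q$ with a margin of width $r$ removed, and let $E$ be the complement in $X$ of the union of the $Q'$ over good cubes. The $r$-neighborhood $E^+$ of $E$ has measure at most $C\eta$. By \eqref{eq:good}, the area formula, and the count of arrivals with $D\ge\varrho$,
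\begin{equation}\label{eq:badvol}
\vol\{a\in\Lambda^S:x(a)\in E^+\}\le\kappa^2+C\varrho^{-d}\eta\le C\kappa^2 .
\end{equation}
Apply \eqref{eq:mass} to a cutoff equal to $1$ on $E$, supported in $E^+$, with $C^q$ norm at most $Cr^{-q}$. For $k_1$ large we obtain
\begin{equation}\label{eq:badmass}
\int_{E\times[0,T]}|\mu_s|\le C\kappa^2 .
\end{equation}

The index $i$ runs over the pairs made of a good cube $Q$ and an arrival $a_i=(x_Q,t_i,p_i)\in\Lambda^S$. Let $\tau_{i,s}$ be the sheet through $a_i$ and $b_i=b_f(a_i)$. With $\pm$ the sign of $b_i$ (either sign if $b_i=0$), set
\begin{gather*}
Q_i=Q',\qquad\gamma_i=\sqrt{1+|p_i|^2},\qquad n_i=\pm(-p_i,1)/\gamma_i,\qquad\nu_i=|b_i|/\gamma_i,\\
M_i(\xi)=L\big(\re[A(a_i)W(\pm\gamma_i\xi)]\big).
\end{gather*}
Indices with $A(a_i)=0$ give zero packets and are discarded at the end. We have $m_i=|Q_i|m(a_i)$. Property (b) holds because $W$ is a Schwartz function and $A(a_i)$ is a multiple of a real vector.

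\emph{Step 3: the seismogram above a good cube.} Let $x\in Q$ and $|s|\le R$. Consider a point $\zeta$ in the support of the amplitude in \eqref{eq:pulse}, with $|\nabla H_s(\zeta)-x_Q|\le\eta^3$. Since $x_Q\notin E_1$, the arrival of $\Lambda$ with coordinate $\zeta$ has $D\ge\eta$. Its sheet reaches $x_Q$, and so it is one of the sheets $\tau_{i,s}$. Insert in \eqref{eq:pulse} a cutoff function of $(\nabla H_s(\zeta)-x_Q)/\eta^3$. On the complementary part $|\nabla_\zeta\Phi_s|\ge\eta^3/C$, and we integrate by parts. On the remaining part we use stationary phase in $\zeta$ near each sheet. The Hessian has an inverse of norm at most $C/\eta$, so the Morse lemma holds on a ball of radius $\eta/C$, with bounds polynomial in $1/\eta$. Keeping a fixed number of terms, we get
\begin{equation}\label{eq:wkb}
u=\eps^{-1/2}\sum_iw_i\Big(z,s,\eps;\frac{t-\tau_{i,s}(x)}\eps\Big)+O(\eta^{-q}\eps).
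\end{equation}
The sum is over the indices attached to $Q$, and the remainder is measured in $C^1$ of $(z,s)$. The function $w_i(z,s,\eps;\xi)$ and all its first derivatives are $O(\eta^{-q}(1+|\xi|)^{-4})$. By \eqref{eq:GO}, $w_i(\Pi a_i,0,0;\xi)=\re[A(a_i)W(\xi)]$.

The sheets above $Q$ stay $\eta^{2d+3}/2$ apart in time. Interpolating linearly in $t$, we find a bounded function $B_s(z)$, equal to $\partial_s\tau_{i,s}$ on the $i$-th sheet, with $|\partial_tB_s|\le\eta^{-q}$. In particular $|B_s-\partial_s\tau_{i,s}|\le\eta^{-q}|t-\tau_{i,s}|$. This compensates the factor $1/\eps$ produced by differentiating the last argument of $w_i$, so that
\[
|u|+|\dot u+B_s\partial_tu|\le\eta^{-q}\Big(\eps^{-1/2}\sum_i\big(1+|t-\tau_{i,s}|/\eps\big)^{-3}+\eps\Big).
\]
For both lifts it follows that, for almost every $x\in Q$,
\begin{equation}\label{eq:cont}
\int|\dot\mu_s+\partial_t(B_s\mu_s)|\dd t\le\eta^{-q}.
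\end{equation}
Next, freeze the slow variables $(z,s,\eps)$ of $w_i$ at $(\Pi a_i,0,0)$. Using the decay of $w_i$, the separation of the sheets and $\eps\le R^2$, we obtain for $x\in Q'$
\begin{equation}\label{eq:freeze}
\int\Big|\mu_s-\sum\mu_{i,s}\Big|+\Big|B_s\mu_s-\sum b_i\mu_{i,s}\Big|\dd t\le\eta^{-q}R .
\end{equation}
None of the exponents $q$ depends on $R$. We fix $k_0$ so large that $\eta^{-q}R\le\eta$ for all of them, and $R\le\eta^{2d+4}$. Property (a) then follows from the bounds on the sheets.

\emph{Step 4: conclusion.} The sum $\sum\nu_i|m_i|$ is a Riemann sum for the part of \eqref{eq:N} over $X\setminus E$, whose integrand is $\eta^{-q}$-Lipschitz on each sheet. The part over $E$ is $O(\kappa^2)$, by \eqref{eq:badvol} and $|m|D\le C$. This proves the formula in (c). The two bounds in (c) follow in the same way, as each $\Sigma_i$ has diameter at most $CR\le\varrho$.

The first claim in (d) follows from \eqref{eq:badmass} and \eqref{eq:freeze}. For the second, let $\Theta(x)\in[0,1]$ be equal to $1$ on the cubes $Q'$ and supported in the good cubes, with $|\nabla\Theta|\le C/r$. Write $\approx$ for equality up to the error allowed in (d). By \eqref{eq:flux} and \eqref{eq:badmass}, $\<(1-\Theta)\psi,\dot\mu_s\>\approx0$. By \eqref{eq:cont}, \eqref{eq:badmass} and \eqref{eq:freeze},
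\[
\<\Theta\psi,\dot\mu_s\>\approx\<\Theta\,\partial_t\psi,B_s\mu_s\>\approx\sum b_i\<\partial_t\psi,\mu_{i,s}\>.
\]
Finally, the vector $(0,b_i)-\nu_in_i$ is orthogonal to $n_i$, so it has the form $(e,e\cdot p_i)$ with $|e|\le C$. It is within $C\kappa$ of the field $(e,e\cdot\nabla\tau_{i,s}(x))$, which is divergence free and annihilates $\xi_{i,s}$. Integrating by parts along this field leaves only a term on $\partial Q_i\times\R$, of size $C\|\psi\|_\infty|m_i|/R$. We may therefore replace $b_i\partial_t$ by $\nu_i\partial_{n_i}$.
\end{proof}

By (a), there are smooth cutoffs $\vartheta_i:\Om\to[0,1]$ with disjoint supports and $|\nabla\vartheta_i|\le C/r$, equal to $1$ within distance $r/2$ of $\Sigma_i$ and to $0$ beyond distance $r$. We keep this notation below.

\section{Application to FWI}\label{sec:fwi}

\subsection{The slope of the misfit around the true model}

In this subsection and the next, $N$ is computed in the true model $c^*$. For Pauli's lift, the statements hold for both one-sided derivatives.

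\begin{theorem}\label{thm:slope}
Let $c^*$ satisfy {\rm(H1)} and {\rm(H2)}, and also {\rm(H3)} in the case of Pauli's lift. There is $\alpha>0$, depending only on $d$ and $\theta$, such that the following holds. For every bounded set $\Bc\subset C_K^\infty$ there are $C,\delta_0>0$ such that, for $f\in\Bc$, $0<s,\eps\le\delta_0$ and $\delta=\max(s,\eps)$,
\begin{equation}\label{eq:main}
\frac{\mathrm d}{\mathrm ds}J_\eps(c^*+sf)\ \ge\ \min\big(1,s\eps^{-5/4}\big)\Big(\frac14N(f)-C\delta^\alpha\Big).
\end{equation}
For the tensor lift and $s\ge\eps^{5/4}$, we have more precisely
\begin{equation}\label{eq:main2}
\Big|\frac{\mathrm d}{\mathrm ds}J_\eps(c^*+sf)-N(f)\Big|\le C\delta^\alpha .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: reductions.} It suffices to treat the case where $\Bc$ is a compact piece of a smooth curve. Indeed, if the result failed for $\Bc$, it would fail with $C=n$ along a sequence $(f_n,s_n,\eps_n)$ with $s_n,\eps_n\to0$. After extraction, $\|f_n-f_\infty\|_{C^n}\le2^{-n^2}$. The $f_n$ then lie on the smooth curve $h\mapsto f_\infty+\sum_n\rho(2^nh)(f_n-f_\infty)$, where $\rho\in C_c^\infty(\frac34,\frac32)$ and $\rho(1)=1$. This is the curve lemma of \cite{KM}. So Section \ref{sec:waves} applies, with $c=c^*$.

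We choose $\varrho=\delta^\iota$ and $\kappa=\varrho^{\theta/3}$. Here $\iota=\iota(d)>0$ is so small that $r=\varrho^{k_0}$ satisfies
\begin{equation}\label{eq:scales}
\delta\le r^{k_1},\qquad\delta^{1/4}\le\delta^{1/(d+2)}\le r^2 .
\end{equation}
Note that $r\le\kappa$. Set $\beta=\kappa^{1/4}$ and $\varpi=\min(1,s\eps^{-5/4})$.

Fix a source, and write $\Delta=\mu_s-\mu_0$, $\phi=\phi_\Delta$, $j=G(\Delta)$ and $j'=\<\phi,\dot\mu_s\>$. The derivative to be estimated is $\int j'\dd\pi$. By Lemma \ref{lem:est}, $\|\Delta\|_*\le Cs$. Lemma \ref{lem:pot} with $\Delta'=0$ then gives
\begin{equation}\label{eq:small}
\|\phi\|_\infty\le Cr^2,\qquad j\le Cs,\qquad|j'|\le C .
\end{equation}
Integrating \eqref{eq:second} in $s'$ and using Young's inequality,
\begin{equation}\label{eq:convex}
sj'\ge\<\phi,\Delta\>-\frac{Cs^2}\eps-\frac{Cs}{\sqrt\eps}\|\phi\|_2\ge j-\frac{Cs^2}\eps .
\end{equation}
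Hence $j'\ge-C\varpi$ for every source. By (H2), the sources that violate \eqref{eq:good} have measure at most $C\kappa$. As $N_y(f)\le C$, they contribute an error $O(\varpi\kappa)$. From now on the source satisfies \eqref{eq:good}, and $N_y=N_y(f)$. We prove the two estimates for $j'$ with error $C\sqrt\beta$, which gives the theorem with $\alpha=\iota\theta/24$.

\emph{Step 2: the value of the misfit.} By Proposition \ref{prop:packets}(d) and \eqref{eq:small},
\begin{equation}\label{eq:jprime}
j'=\sum\nu_i\<\partial_{n_i}\phi,\mu_{i,s}\>+O(\kappa).
\end{equation}
For the tensor lift $\|\mu_{i,s}\|_1=|m_i|$, so that $j'\le N_y+C\kappa$. Only lower bounds remain to be proved.

Write $\xi_i=\xi_{i,0}$ and $M_i^\eps=\eps^{-1}M_i(\cdot/\eps)$, and define the flux of the $i$-th packet,
\[
F_i(z)=\mathbf 1_{Q_i}(x)\int_{\xi_i-s\nu_i}^{\xi_i}M_i^\eps,\qquad\Fc=\sum\|F_i\|_1\ge s\sum\nu_i|m_i|\ge s(N_y-C\kappa).
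\]
By (a), $-\partial_{s'}\xi_{i,s'}$ is within $\kappa$ of $\nu_i$, and $\xi_{i,s}-\xi_i+s\nu_i$ is a function of $x$ bounded by $\kappa s$. Therefore $\|\nu_i\int_0^s\mu_{i,s'}\dd s'-F_i\|_1\le C\kappa s|m_i|$. Integrating (d) in $s'$ gives
\begin{equation}\label{eq:lin}
\<\psi,\Delta\>=\sum\<\partial_{n_i}\psi,F_i\>+O(\kappa s)\qquad\text{if }|\nabla\psi|\le1,\ \|\psi\|_\infty\le Cr^2 .
\end{equation}

We now build competitors. Let $\ell=\sqrt\delta\le r^4$. Given $1$-Lipschitz curves $P_i:[-\ell,\ell]\to V$ with $P_i(0)=0$, extend them to $1$-Lipschitz curves supported in $[-2\ell,2\ell]$ and set
\begin{equation}\label{eq:comp}
\psi=(1+C\kappa)^{-1}\sum\vartheta_i\,P_i(\xi_i).
\end{equation}
By (a) and \eqref{eq:scales}, $|\nabla\psi|\le1$, $\|\psi\|_\infty\le\ell$ and $\|\psi\|_2^2\le C\ell^3/r\le C\kappa\delta^{5/4}$. Where $\vartheta_i=1$ and $|\xi_i|<\ell$, we have $\partial_{n_i}\psi=P_i'(\xi_i)+O(\kappa)$. By (b), the mass of $F_i$ in $\{|\xi_i|\ge\ell\}$ is at most $Cs(\eps/\ell)^2|m_i|\le C\kappa s|m_i|$.

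Above $Q_i$, the flux $F_i$ is a function of $\xi_i$ alone. We can thus choose $P_i'(\xi_i)=\widehat F_i$, and \eqref{eq:lin} gives $\<\psi,\Delta\>\ge\Fc-C\kappa s$. Use $\varpi\psi$ as a competitor in \eqref{eq:G}, and observe that $\varpi\delta^{5/4}\le s$. Together with \eqref{eq:lin} for $\phi$, this yields
\begin{equation}\label{eq:value}
\varpi(\Fc-C\kappa s)\le j\le\sum\<\partial_{n_i}\phi,F_i\>+C\kappa s\le\Fc+C\kappa s .
\end{equation}
To pass from the value to the slope we distinguish three regimes.

\emph{Step 3: small delays, $s\le\eps^{5/4}$.} Here $s/\eps=\varpi\eps^{1/4}\le\varpi\kappa$. So \eqref{eq:convex} and \eqref{eq:value} give $j'\ge\varpi(N_y-C\kappa)$.

\emph{Step 4: delays comparable to the wavelength, $\eps^{5/4}\le s\le\eps/\beta$.} Now $\varpi=1$. As $|\partial_{n_i}\phi|\le1$, \eqref{eq:value} implies
\begin{equation}\label{eq:gap}
\sum\int|\partial_{n_i}\phi-\widehat F_i|^2|F_i|\le2\sum\int\big(|F_i|-\partial_{n_i}\phi\cdot F_i\big)\le C\kappa s .
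\end{equation}
Let $\bar\mu_i=\mathbf 1_{Q_i}M_i^\eps(\xi_i-s\nu_i)$. By (a) and (b), $\|\bar\mu_i-\mu_{i,s}\|_1\le C(\kappa s/\eps)|m_i|\le C\beta^3|m_i|$. Let
\[
\Gamma_i=\Big\{z:|\bar\mu_i(z)|\ge\frac\beta\eps\Big|\int M_i\Big|\Big\}.
\]
By (b), the mass of $\bar\mu_i$ outside $\Gamma_i$ is at most $C\beta^{2/3}|m_i|$.

Let $z\in\Gamma_i$. By the Lipschitz bound in (b), $M_i^\eps$ stays within $|\bar\mu_i(z)|/2$ of $\bar\mu_i(z)$ on an interval of length $\beta\eps/C$ starting at $\xi_i-s\nu_i$. Elsewhere its scalar product with $\bar\mu_i(z)$ is non-negative, because the cone is acute. Hence
\[
|F_i(z)|\ge\tfrac12|\bar\mu_i(z)|\min(s\nu_i,\beta\eps/C)\ge C^{-1}\beta^2s\nu_i|\bar\mu_i(z)| .
\]
With \eqref{eq:gap}, this gives $\sum\nu_i\int_{\Gamma_i}|\partial_{n_i}\phi-\widehat F_i|^2|\bar\mu_i|\le C\beta^2$. By the Cauchy--Schwarz inequality, \eqref{eq:jprime} becomes
\[
j'=\sum\nu_i\<\widehat F_i,\bar\mu_i\>+O(\beta^{2/3}).
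\]
If $\nu_i>0$, Lemma \ref{lem:cone} with $h=s\nu_i$ gives $\<\widehat F_i,\bar\mu_i\>\ge|m_i|/4$, and $\<\widehat F_i,\bar\mu_i\>=|m_i|$ for the tensor lift. We conclude by (c).

\emph{Step 5: large delays, $s\ge\eps/\beta$.} By (b), $F_i$ differs from $\mathbf 1_{Q_i}\mathbf 1_{\{0<\xi_i<s\nu_i\}}\int M_i$ by at most $C\eps|m_i|$ in $L^1$. So \eqref{eq:value} gives
\begin{equation}\label{eq:upper}
j\le sN_y+C\beta s .
\end{equation}
The simulated and observed packets are now apart, and a deformation of $\Om$ can move the former while fixing the latter. Let $\rho$ be a smooth step, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$, and set
\[
Y=\sum_{\nu_i\ge\sqrt\beta}\nu_in_i\,\vartheta_i\,\rho\Big(\frac{\xi_i}{s\nu_i}\Big),\qquad|Y|\le C,\quad|\nabla Y|\le C/s .
\]
If $\nu_i\ge\sqrt\beta$, then $s\nu_i\ge\eps/\sqrt\beta$. Up to a mass $C\beta|m_i|$, the packet $\mu_{i,0}$ lies in $\{|\xi_i|\le s\nu_i/3\}$, where $Y=0$. Likewise $\mu_{i,s}$ lies in $\{|\xi_i-s\nu_i|\le s\nu_i/3\}$, where $Y=\nu_in_i$. If $\nu_i<\sqrt\beta$, then $Y=0$ within distance $r/2$ of $\Sigma_i$. With the first claim in (d), we deduce
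\begin{equation}\label{eq:Y}
\Big\|\Delta\otimes Y-\sum\nu_i\,\mu_{i,s}\otimes n_i\Big\|_1\le C\sqrt\beta .
\end{equation}
By \eqref{eq:jprime}, it follows that $j'=\<\partial_Y\phi,\Delta\>+O(\sqrt\beta)$.

Let $h=s\sqrt\beta$ and $\Psi=\Id+hY$. Let $\psi$ be the competitor \eqref{eq:comp} with $P_i(\xi)=\xi\,\widehat m_i$ on $[-\ell,\ell]$. Then $\|\psi\|_2^2\le C\kappa s$, and $\<\psi,\Delta\>=sN_y+O(\kappa s)$ by \eqref{eq:lin}. Moreover
\[
\<\psi\circ\Psi-\psi,\Delta\>=\int_0^h\!\!\int_\Om\nabla\psi\big(z+h'Y(z)\big):(\Delta\otimes Y)\dd z\dd h'=h\big(N_y+O(\sqrt\beta)\big).
\]
Here we used \eqref{eq:Y}. We also used that $(\partial_{n_i}\psi)(z+h'Y)=\widehat m_i+O(\kappa)$ for $x\in Q_i$ and $|\xi_i|\le\ell/2$, a set which carries $\mu_{i,s}$ up to a mass $C\kappa|m_i|$. We bound $G(\Psi_\#\Delta)$ from below with $\psi$, and from above with Lemma \ref{lem:semi} and \eqref{eq:upper}:
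\[
(s+h)N_y-C\beta s\ \le\ G(\Psi_\#\Delta)\ \le\ sN_y+h\<\partial_Y\phi,\Delta\>+C\beta s .
\]
Dividing by $h$ gives $j'\ge N_y-C\sqrt\beta$.
\end{proof}

\begin{remark}
The constants depend on $\lambda$, but the leading term $N(f)$ does not. The lift cannot be omitted. By (F2), $u$ is $\eps$ times the sum of a pulse and of the time derivative of a pulse, so $\|\eps^{-1/2}u\|_*\le C\eps$. The misfit of the unlifted signals $\eps^{-1/2}u$ is therefore $O(\eps)$ near $c^*$, and its slope has no positive lower bound on an interval of fixed length.
\end{remark}

\subsection{The basin of attraction}

Let $F$ be a linear subspace of $C_K^\infty$. A model in $c^*+F$ is \emph{stationary} if no one-sided derivative of $J_\eps$ along $F$ is negative there. Local minima are stationary. We say that \emph{the delays determine $F$} if, for some $k$ and some $\beta_0\in(0,1]$,
\begin{equation}\label{eq:stab}
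\|f\|_\infty\le C\,N(f)^{\beta_0}\|f\|_{C^k}^{1-\beta_0}\qquad\text{for all }f\in F .
\end{equation}
If $F$ has finite dimension, this only means that every $f\ne0$ in $F$ delays some recorded ray, by \eqref{eq:Nequiv}.

\begin{theorem}\label{thm:basin}
Assume the hypotheses of Theorem \ref{thm:slope}, and that the delays determine $F$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $F$ has finite dimension, there are $r_0,\eps_0>0$ such that, for all $\eps\le\eps_0$, $J_\eps$ is strictly increasing along every radius of the ball $\{c\in c^*+F:\|c-c^*\|_\infty\le r_0\}$. The only stationary model in this ball is $c^*$.
\item In any dimension, let $\Bc\subset F$ be bounded in $C_K^\infty$. There is $r_0>0$, and for each $n\ge1$ there is $\eps_n>0$, with the following property. If $\eps\le\eps_n$, $g\in\Bc$ and $\eps^n\le\|g\|_\infty\le r_0$, then the derivative of $J_\eps$ at $c^*+g$ in the direction $-g$ is negative. In particular $c^*+g$ is not stationary.
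\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply \eqref{eq:main} to the unit sphere of $F$, on which $N\ge1/C$.

For (ii) we use interpolation, as in \cite{SU}. Let $h=\|g\|_\infty\le1$ and $\iota\in(0,\frac12]$. Write $g=sf$ with $s=h^{1-\iota}$. For each $j$ there is $j'$ such that $\|g\|_{C^j}\le Ch^{1-\iota}\|g\|_{C^{j'}}^\iota$. So $f$ lies in a bounded set depending only on $\Bc$ and $\iota$. Since $\|f\|_\infty=h^\iota$, \eqref{eq:stab} gives $N(f)\ge h^{\iota/\beta_0}/C_\iota$. The last factor in \eqref{eq:main} is thus at least
\[
C_\iota^{-1}h^{\iota/\beta_0}-C_\iota\max(h,\eps)^{\alpha/2}.
\]
If $h\ge\eps$, take $\iota=\alpha\beta_0/4$; this quantity is positive for $h\le r_0$, with $r_0$ small. If $\eps^n\le h\le\eps$, take $\iota=\alpha\beta_0/(4n)$; it is positive for $\eps\le\eps_n$.
\end{proof}

The estimates of Theorem \ref{thm:slope} are additive. Both theorems therefore extend to a sum of misfits over finitely many arrays, with $N$ the sum of the delay norms.

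\begin{example}[Herglotz media]
Let $d\ge3$. Suppose that $c^*=1$ outside a compact subset of the open unit ball, and that $\partial_\rho(\rho/c^*(\rho\vartheta))>0$ for all $\rho>0$ and $|\vartheta|=1$. The spheres centered at the origin are then strictly convex and no ray is trapped. Conjugate points and triplications are allowed. Let $K$ be a compact subset of the punctured open ball and $F=C_K^\infty$.

Distribute the sources uniformly on the unit sphere. Place $2d$ large arrays on the hyperplanes $\{\pm x_j=l\}$, $l>1$, with windows such that every ray is recorded at least once with $\chi=1$. Rays are straight outside the ball, so (H1) holds. By Proposition \ref{prop:depth}, (H2) holds for almost every $l$. For the tensor lift, \eqref{eq:Nequiv} gives $N(f)\ge\|I(f/c^*)\|_1/C$, where $I$ is the geodesic ray transform.

For a region foliated by strictly convex hypersurfaces in dimension $d\ge3$, the local estimate and the layer stripping argument of Uhlmann and Vasy \cite[Section 1]{UV} give $\|g\|_2\le C\|Ig\|_{H^k}$ for some $k$ and all $g\in C_K^\infty$. Since $\|Ig\|_{C^j}\le C\|g\|_{C^j}$, interpolation gives \eqref{eq:stab}. So Theorem \ref{thm:basin}(ii) applies to all smooth perturbations supported in $K$, whatever the caustics of $c^*$.
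\end{example}

\begin{remark}[Number of iterations]
Take the tensor lift, in the setting of Theorem \ref{thm:basin}(i), with a Euclidean norm on $F$. By \eqref{eq:main2} and Lemmas \ref{lem:pot} and \ref{lem:est}, there are $r_0>0$ and $C_0\ge2n_0>0$, independent of $\eps$, such that $|\nabla J_\eps|\le C_0$ and $\nabla J_\eps(c)\cdot(c-c^*)\ge n_0|c-c^*|$ for $\eps^{5/4}\le|c-c^*|\le r_0$. Start within $r_0$ of $c^*$ and use the geometric step sizes of \cite{Go},
\[
c_{j+1}=c_j-n_0C_0^{-2}r_0\,\varsigma^j\,\nabla J_\eps(c_j),\qquad\varsigma^2=1-n_0^2/C_0^2 .
\]
Expanding $|c_{j+1}-c^*|^2$ shows by induction that $|c_j-c^*|\le r_0\varsigma^j$, until an iterate comes within $\eps^{5/4}$ of $c^*$. This takes $O(\log(1/\eps))$ steps, with no continuation in frequency.
\end{remark}

\subsection{The misfit far from the true model}

We finally leave the neighborhood of $c^*$, and use the tensor lift. Let $F\subset C^\infty_K$ have finite dimension. Let $\Uc\subset c^*+F$ be any open set of models satisfying (H1), with $c^*\in\Uc$. By (F3), $\mu^\eps_{c,y}$ converges weakly to a measure $\mu^0_{c,y}$ carried by the wave front. This is the energy tensor given by ray theory. We set
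\[
J_0(c)=\int G(\mu^0_{c,y}-\mu^0_{c^*,y})\dd\pi(y).
\]
Let $\Sigma_y^*=\Pi(\Lambda^S_{c^*,y})$ be the observed front. We call $c\in\Uc$ \emph{regular} if the following two conditions hold for almost every source and almost every $a\in\Lambda^S_{c,y}$:
\begin{itemize}
\item[(R1)] $D(a)\ne0$;
\item[(R2)] either $\Pi(a)\notin\Sigma_y^*$, or $b_f(a)=0$ for all $f\in F$.
\end{itemize}
By Proposition \ref{prop:depth} and Fubini's theorem, locally in $\Uc$ and for almost every depth of the array, (R1) holds for almost every $c$.

\begin{theorem}\label{thm:global}
The functions $J_\eps\in C^1(\Uc)$ are locally Lipschitz uniformly in $\eps$, and converge locally uniformly to $J_0$. If $c$ is regular, every limit point $g$ of $\nabla J_\eps(c')$ as $(c',\eps)\to(c,0)$ satisfies
\begin{equation}\label{eq:super}
\limsup_{s\downarrow0}\frac{J_0(c+sf)-J_0(c)}s\le g\cdot f\qquad\text{for all }f\in F .
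\end{equation}
Almost every $c$ satisfying {\rm(R1)} is regular, and for almost every such $c$,
\[
\lim_{(c',\eps)\to(c,0)}\nabla J_\eps(c')=\nabla J_0(c).
\]
\end{theorem}

In particular, if $J_0$ has a positive slope in some direction at a regular model, then a fixed neighborhood of this model contains no stationary point of $J_\eps$ for small $\eps$.

\begin{proof}
The uniform Lipschitz bound follows from Lemmas \ref{lem:pot} and \ref{lem:est}. Weak convergence of measures of bounded mass implies convergence for $\|\cdot\|_*$, so $J_\eps\to J_0$.

Let $c$ be regular. Fix $f\in F$, a source for which (R1) and (R2) hold, and a small $\kappa>0$. Below $C_\kappa$ may depend on $\kappa$, while $C$ does not. Choose $\varrho\le\kappa$ such that
\[
\vol\{a\in\Lambda^S:D\le\varrho\}<\kappa^2,\qquad\int_{\{a\in\Lambda^S:\,\dist(\Pi a,\Sigma_y^*)\le4\varrho\}}|b_f|\dd a<\kappa .
\]
Both sets are closed, so the inequalities persist for $c'$ near $c$. Apply Proposition \ref{prop:packets} to the models $c'+sf$. Write $\Delta_s=\mu_s-\mu^\eps_{c^*,y}$ and $\phi_s=\phi_{\Delta_s}$, and set
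\[
Y=\sum_{\dist(\Sigma_i,\Sigma_y^*)>3\varrho}\nu_in_i\vartheta_i,\qquad\Ec_s(\psi)=\<\psi,\dot\mu_s\>-\<\partial_Y\psi,\Delta_s\>.
\]
The field $Y$ is bounded by $C$ and vanishes within distance $2\varrho$ of $\Sigma_y^*$. So $\int|Y||\mu^\eps_{c^*,y}|\le\kappa$ for small $\eps$. By (c), the omitted indices satisfy $\sum\nu_i|m_i|\le C\kappa$. For small $s$ and $\eps$ we thus have $\|\Delta_s\otimes Y-\sum_i\nu_i\mu_{i,s}\otimes n_i\|_1\le C\kappa$. Consequently
\begin{equation}\label{eq:E}
|\Ec_s(\psi)|\le C\kappa\|\nabla\psi\|_\infty+C_\kappa\|\psi\|_\infty,\qquad|\Ec_s(\psi)-\Ec_0(\psi)|\le C_\kappa s\|\psi\|_{C^q}.
\end{equation}
The first bound follows from (d), and the second from (F3) and $\|\Delta_s-\Delta_0\|_*\le Cs$.

For $0\le h\le s$ let $\psi_h=\phi_s\circ(\Id+(s-h)Y)$, so that $\partial_h\psi_h=-\partial_Y\psi_h+O(C_\kappa s)$. Using $\phi_s$ as a competitor for $(\Id+sY)_\#\Delta_0$, we get
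\[
G(\Delta_s)-G\big((\Id+sY)_\#\Delta_0\big)\le\<\psi_s,\Delta_s\>-\<\psi_0,\Delta_0\>\le\int_0^s\Ec_h(\psi_h)\dd h+C_\kappa s^2 .
\]
For small $s$ we have $|\nabla\psi_h|\le2$, and $\|\psi_h-\phi_0\|_\infty\le Cs^{1/(d+2)}$ by Lemma \ref{lem:pot}. Let $\tilde\phi$ be a mollification of $\phi_0$ at scale $\kappa/C_\kappa$. Apply the first bound in \eqref{eq:E} to $\psi_h-\tilde\phi$ and to $\phi_0-\tilde\phi$, and the second to $\tilde\phi$. This gives $|\Ec_h(\psi_h)-\Ec_0(\phi_0)|\le C\kappa$, once $s$ is small in terms of $\kappa$. Adding the inequality of Lemma \ref{lem:semi}, the terms $\<\partial_Y\phi_0,\Delta_0\>$ cancel, and
\[
G(\Delta_s)\le G(\Delta_0)+s\<\phi_0,\dot\mu_0\>+C\kappa s
\]
whenever $s$, $\eps$ and $|c'-c|$ are small in terms of $\kappa$. The difference quotients and the derivatives are bounded uniformly in the source, so Fatou's lemma yields
\[
\limsup_{(s,c',\eps)\to(0^+,c,0)}\Big[\frac{J_\eps(c'+sf)-J_\eps(c')}s-\nabla J_\eps(c')\cdot f\Big]\le0 .
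\]
Letting $(c',\eps)\to(c,0)$ first and then $s\to0$ proves \eqref{eq:super}. If $J_0$ is differentiable at $c$, which holds almost everywhere, \eqref{eq:super} forces $g=\nabla J_0(c)$.

It remains to check (R2) for almost every $c$ satisfying (R1). Fix a source. By Sard's theorem, the set $T_x=\{t:(x,t)\in\Sigma_y^*\}$ is finite for almost every $x$. The arrivals with $D\ne0$ are covered by countably many smooth branches $t=\tau(x,c)$, with $\nabla_c\tau\cdot f=b_f$. The gradient of a smooth function vanishes almost everywhere on each of its level sets. So for such $x$, we have $\nabla_c\tau=0$ for almost every $c$ with $\tau(x,c)\in T_x$. Fubini's theorem concludes.
\end{proof}

\section{Conclusions}

Around the true model, the lifted $L^1$ transport misfit with quadratic penalization grows at a rate given by the delays of all the recorded arrivals. Its basin of attraction therefore does not shrink with the wavelength, even when arrivals cross and focus. For Pauli's lift this supports the robustness observed in \cite{TMM}. For the tensor lift, the doubling of the frequency turns out to be harmless on short pulses, and the results hold for caustics of any type.

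The analysis is limited to smooth media, hence to transmitted and diving waves, with noiseless data on a continuous array. It does not cover reflectors, grazing rays, or Pauli's lift at unstable caustics. With infinitely many unknowns we have not excluded stationary models at distance $O(\eps^\infty)$ from $c^*$. Finally, we do not claim global convergence: the ray functional $J_0$ may have local minima of its own.

\end{document}
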